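\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\bW}{\mathbf W}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\title{A short proof of the stability of general DNNs in directed acyclic
graphs using a descent through levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hwang and Tung showed that a deep feedforward neural network (DNN) on a
directed acyclic graph (DAG) has a Lipschitz bound independent of its depth,
provided that the weights entering each sufficiently deep level have small
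total norm. Their proof partitions the input space, computes constants
recursively on each region, bounds them in a second induction, and glues the
regions together. In this paper, we replace these steps with one inequality.
For a fixed pair of inputs, the perturbation at a level is controlled by the
perturbation at a single earlier level, so the DAG can be treated as a chain.
The same inequality clarifies the monotonicity asserted in their theorem.
Bounded non-increasing Lipschitz constants always exist under their hypothesis.
The least constants are non-increasing along the deep levels that no arc skips,
but need not be so elsewhere.
\end{abstract}

\section{Introduction}

The sensitivity of a deep feedforward neural network (DNN) to its input is
commonly measured by a Lipschitz constant. An architecture is regarded as
stable when this constant stays bounded as layers are added. For a
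series-connected network, the constants of the layers can be multiplied
\cite{szegedy}, and stability follows if all but finitely many are at most one.
In a directed acyclic graph (DAG), however, a perturbation can reach the output
along exponentially many paths.

Hwang and Tung \cite{HT} introduced a class of networks on DAGs, called general
DNNs, and grouped the nodes into levels. Let $s_n$ be the sum of the spectral
norms of the weight matrices entering level $n$, multiplied by a common bound
$d$ on the non-linearities. Their main theorem \cite[Theorem~13]{HT} states
that the network is stable if $s_n\le1$ from some level $m$ onward.

We prove this theorem by fixing two inputs and working backward. Of the nodes
that feed a level, we retain only the one at which the two inputs have been
driven farthest apart, and we move to the level of that node. Repeating this
step produces a single chain of levels, along which the product argument
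applies. The outcome is as follows:
\begin{itemize}
\item Every level is Lipschitz with the explicit constant
$\prod_{n=1}^{m-1}\max\{1,s_n\}$. The proof takes one paragraph and needs only
the Lipschitz bound for one arc and the triangle inequality.
\item Stopping the descent early shows that the largest Lipschitz constant
occurs before level $m$. It also shows where the least Lipschitz constants are
non-increasing. An example shows that they need not be non-increasing
everywhere.
\end{itemize}
For completeness, we also give a direct proof of the other theorem in
\cite{HT}, which concerns partition refinement. It is not used in the proof of
stability.

Section~\ref{sec:rw} discusses earlier arguments. Section~\ref{sec:dag}
describes the networks. Section~\ref{sec:prop} proves the two theorems, and
Section~\ref{sec:con} concludes. Constructions showing that the estimates are
sharp are given in the appendix.

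\medskip
\noindent\textbf{Notation:}\\
Bold letters stand for vectors and matrices, and $\|\cdot\|_2$ is the Euclidean
or spectral norm. We write $[\bu_i]_i$ for the vector obtained by stacking the
blocks $\bu_i$. An empty product equals one. Statement numbers in \cite{HT}
refer to the arXiv version.

\section{Related works}\label{sec:rw}

We first recall the original proof and then the methods closest to ours.

The un-rectifying approach \cite{HH1,HH2} studies a network on regions of the
input space where every activation function remains on one linear piece. The
stability proof in \cite{HT} follows this approach. A first induction shows
that the numbers defined by $C(0,p)=1$ and, in the notation of
Section~\ref{sec:dag},
\begin{align}\label{recursion}
C(n,p)=d\sum_{a\in\bar l(n)}\sum_{b\in I_a}\|\bW_{ab}\|_2\,C(l(b),p)
\end{align}
are Lipschitz constants on region $p$. A second induction controls their
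running maximum. Finally, the finiteness of the partition and a gluing lemma
from \cite{HH2} yield a bound on the whole input space. We use the model and
the levels of \cite{HT}, but none of its lemmas.

Global bounds that avoid partitions are also known. Szegedy et al.\
\cite{szegedy} used the product bound for series-connected networks. For DAGs,
Cisse et al.\ \cite{cisse} bounded the perturbation at a node by a weighted sum
of the perturbations at the nodes feeding it. They deduced a recursion for
Lipschitz constants and noted that convex combinations preserve the bound one.
This is the work closest to ours: the first inequality in (\ref{descent}) below
is theirs, summed over a level. Related bounds are obtained by forward
propagation through the graph \cite{scaman}, by linear programming \cite{zou},
and by summation over all paths \cite{gonon}, \cite[Theorem~2.21]{luo}. Gonon
et al.\ \cite{gonon} also extended the product of operator norms to ReLU
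networks on DAGs by multiplying norms of incoming weights along paths, which
resembles the product that appears here.

The shortest proof that we can assemble from these works starts from the
recursion of \cite{cisse}. It shows inductively that the constants of the nodes
are finite, converts them into constants of levels, and then runs the second
induction of \cite{HT}. Our proof selects the largest perturbation
\emph{before} taking a supremum over inputs. The recursion involving all
earlier levels then becomes a comparison of two numbers, whose iteration gives
finiteness and uniformity in depth at once. The saving over this assembled
proof is naturally smaller than the saving over the original one. Passing to a
largest term is itself a classical device, familiar from Gershgorin's theorem
and discrete maximum principles.

\section{General DNNs and their DAG representations}\label{sec:dag}

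We recall the model of \cite{HT} in the form used in its Appendix~A, beginning
with the functions on arcs.

\subsection{Activation functions and non-linear transformations}

An arc $b\to a$ carries a basic element
\begin{align}\label{arc}
B_{ab}(\bu)=\varphi_{ab}(\bW_{ab}\bu+\bb_{ab}),
\end{align}
where the matrix may be the identity and the bias may be zero. There is a
constant $d>0$ such that each $\varphi_{ab}$ is one of the following:
\begin{itemize}
\item[(B1)] an activation function, which applies to each coordinate a
continuous piecewise linear function with finitely many pieces and with slopes
in $[-d,d]$;
\item[(B2)] a non-linear transformation that is $d$-Lipschitz;
\item[(B3)] the identity, in which case $d\ge1$.
\end{itemize}
Here (B1) expresses assumptions (A1) and (A2) of \cite{HT}, the entries of an
un-rectifying matrix being the slopes, and (B2) is assumption (A3). Item (B3)
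is implicit in \cite[Appendix~A]{HT}, where affine arcs are estimated with the
same factor $d$.\footnote{This convention is necessary. If $d<1$ were allowed
in (B3), a chain of scalar linear arcs of weight $1/d$ would have $s_n=1$ and
unbounded Lipschitz constants $d^{-n}$.}

\begin{lem}\label{lem:arc}
For all $\bu$ and $\bv$, we have
$\|B_{ab}(\bu)-B_{ab}(\bv)\|_2\le d\,\|\bW_{ab}\|_2\|\bu-\bv\|_2$.
\end{lem}

\begin{proof}
A scalar function $\rho$ as in (B1) satisfies
$|\rho(t)-\rho(r)|=|\int_r^t\rho'|\le d\,|t-r|$. Squaring and summing over
coordinates shows that $\varphi_{ab}$ is $d$-Lipschitz in case (B1), as it is
in the other two cases. Its two arguments differ by $\bW_{ab}(\bu-\bv)$.
\end{proof}

\subsection{Nodes and levels}

The DAG has one input node $I$, from which every node can be reached. The input
space $\chi$ is any subset of a Euclidean space with at least two points. Let
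$I_a$ list the nodes that send an arc to $a$, with parallel arcs listed
separately. The function computed at a node is given by
\begin{align}\label{node}
\cN_{(I)}(\bx)=\bx,\qquad
\cN_{(a)}(\bx)=\big[B_{ab}(\cN_{(b)}(\bx))\big]_{b\in I_a}\quad(a\ne I).
\end{align}
This covers the three atomic operations of \cite{HT}. A series-connection is a
node with one incoming arc, a concatenation is a node with several incoming
arcs, and a duplication is a node with several outgoing identity arcs.
Reshaping does not affect Euclidean norms. We also allow a node to add its
incoming blocks instead of stacking them. In either case, the norm of the
result is at most the sum of the norms of the blocks.

The level $l(a)$ is the largest number of arcs in a path from $I$ to $a$. Thus
$l(b)<l(a)$ for every arc $b\to a$. We say that this arc \emph{skips} level $L$
if $l(b)<L<l(a)$. Let $\bar l(n)$ be the set of nodes at level $n$, and put
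\begin{align}\label{level}
\cN_n=[\cN_{(a)}]_{a\in\bar l(n)},\qquad
s_n=d\sum_{a\in\bar l(n)}\sum_{b\in I_a}\|\bW_{ab}\|_2 .
\end{align}
In particular, $\cN_0(\bx)=\bx$. To let the depth grow, we permit infinitely
many levels. Every node has a finite level, and each level has finitely many
incoming arcs. An empty level has $s_n=0$ and is regarded as computing a
constant.

\section{Properties of general DNNs}\label{sec:prop}

We treat refinement first and stability second. The two arguments are
independent.

\subsection{Partition refinement via activation states}

The \emph{state} of an arc of type (B1) at input $\bx$ records which linear
piece is used in each coordinate, with breakpoints assigned by a fixed rule.
Other arcs have only one state. Let $\cG^a$ be the computable sub-graph of $a$,
that is, the union of all paths from $I$ to $a$. Two inputs belong to the same
region of the partition $\mathbb P_a$ when every arc of $\cG^a$ has the same
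state at both.

This is the partition built step by step in \cite{HT}, where an activation
splits regions according to its state, a fusion intersects the incoming
partitions, and a duplication changes nothing. For series-connected ReLU
networks, it is the description by configurations in \cite{HH1}.

\begin{thm}[{\cite[Theorem~9]{HT}}]
If node $b$ belongs to $\cG^a$, then $\mathbb P_a$ refines $\mathbb P_b$.
\end{thm}

\begin{proof}
Every path from $I$ to $b$ extends to $a$, so $\cG^b\subseteq\cG^a$. Inputs
with equal states on $\cG^a$ therefore have equal states on $\cG^b$.
\end{proof}

\subsection{Stability via a descent through levels}

For stability, we seek a bounded non-increasing sequence $C(L)$ such that
\begin{align}\label{stable}
\|\cN_L(\bx)-\cN_L(\by)\|_2\le C(L)\,\|\bx-\by\|_2
\qquad\text{for all }\bx,\by\in\chi .
\end{align}
Let $\lambda(n)\in[0,\infty]$ be the least Lipschitz constant of $\cN_n$ on
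$\chi$, and set
\begin{align}\label{CL}
C(L)=\sup_{n\ge L}\lambda(n).
\end{align}
By construction, this is the smallest non-increasing sequence satisfying
(\ref{stable}). What has to be proved is that it is bounded. Part (i) below is
the stability theorem of \cite{HT} with an explicit constant, and part (ii)
sharpens it.

\begin{thm}\label{thm:main}
Suppose that there is an $m\ge1$ such that
\begin{align}\label{cond}
s_n\le1\qquad\text{for all }n\ge m,
\end{align}
and let $K=\prod_{n=1}^{m-1}\max\{1,s_n\}$.
\begin{itemize}
\item[(i)] The sequence $C(L)$ satisfies (\ref{stable}), is non-increasing, and
is bounded by $K$. Hence the network is stable.
\item[(ii)] For $L\ge m-1$, we have $C(L)\le\max_{k\le L}\lambda(k)$. If in
addition no arc skips level $L$, then $C(L)=\lambda(L)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Fix $\bx,\by\in\chi$. Write
$\delta(b)=\|\cN_{(b)}(\bx)-\cN_{(b)}(\by)\|_2$ for a node and
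$\delta_n=\|\cN_n(\bx)-\cN_n(\by)\|_2$ for a level. Given a non-empty level
$n\ge1$, choose a node $c$ with the largest $\delta(c)$ among those that send
an arc into level $n$, and put $n'=l(c)<n$. Since $\cN_{(c)}$ is a block of
$\cN_{n'}$, we have $\delta(c)\le\delta_{n'}$. The triangle inequality and
Lemma~\ref{lem:arc} give
\begin{align}\label{descent}
\delta_n\;\le\;\sum_{a\in\bar l(n)}\sum_{b\in I_a}d\,\|\bW_{ab}\|_2\,\delta(b)
\;\le\;s_n\,\delta_{n'} .
\end{align}
Apply (\ref{descent}) along the descent $n>n'>n''>\cdots>0$. No level is
visited twice, and only levels below $m$ can contribute a factor greater than
one. Therefore $\delta_n\le K\delta_0=K\|\bx-\by\|_2$. Thus $\lambda(n)\le K$
for every $n$, and (i) follows from (\ref{CL}).

(ii) Let $n\ge L\ge m-1$, and stop the descent at its first level $k\le L$. The
factors collected so far come from levels above $L$ and are at most one, so
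$\delta_n\le\delta_k\le\lambda(k)\|\bx-\by\|_2$. Although $k$ depends on $\bx$
and $\by$, it never exceeds $L$, which proves the first claim. Each step of the
descent joins the levels at the two ends of an arc. If no arc skips $L$, then
necessarily $k=L$, which proves the second claim.
\end{proof}

In \cite{HT}, the conclusion is written in terms of $C(L)=\max_pC(L,p)$, where
$C(L,p)$ is a constant for which (\ref{stable}) holds on partition region $p$.
Our constant is valid on every subset of $\chi$, so taking $C(L,p)=C(L)$ gives
that formulation. The proof in \cite{HT} also bounds the deep levels by the
largest of its constants up to level $m$. Taking $L=m-1$ in part (ii) gives the
exact form of that estimate:
\begin{align*}
\sup_{n\ge0}\lambda(n)=\max_{k<m}\lambda(k).
\end{align*}

The word ``non-increasing'' requires care. The argument in
\cite[Appendix~B]{HT} establishes only boundedness. If $C(L,p)$ is required to
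be the least constant on $p$, or the particular number produced by
(\ref{recursion}), then monotonicity is false, even for large $L$.

\begin{exam}\label{ex}
Let $\chi=\R$ and $d=1$, and take one node $v_n$ at each level $n\ge0$. For
$j\ge0$, let the arc $v_{2j}\to v_{2j+1}$ multiply its input by $1/4$. Let the
arcs $v_{2j}\to v_{2j+2}$ and $v_{2j+1}\to v_{2j+2}$ multiply their inputs by
$1/2$. Then $s_{2j+1}=1/4$ and $s_{2j+2}=1$, so (\ref{cond}) holds with $m=1$.
The network is linear, so there is a single region $p$, and
\begin{align*}
\cN_{2j+1}=\tfrac14\cN_{2j},\qquad
\cN_{2j+2}=\begin{bmatrix}\frac12\cN_{2j}\\[2pt]\frac18\cN_{2j}\end{bmatrix}.
\end{align*}
It follows that $\lambda(2j+2)=\frac{\sqrt{17}}2\lambda(2j+1)>0$, while
(\ref{recursion}) gives $C(2j+2,p)=\frac52C(2j+1,p)>0$. Both sequences increase
at every second step.
\end{exam}

Theorem~\ref{thm:main}(ii) supplies the correct statement for the least
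constants: they are non-increasing along the levels $L\ge m-1$ that no arc
skips. Note that Example~\ref{ex} places weights on arcs entering a
concatenation, as permitted in \cite[Appendix~A]{HT}. Suppose instead that such
arcs must be identities, as in \cite[Figure~1]{HT}. A concatenation of two or
more arcs at level $n$ then forces $s_n\ge2$. Under (\ref{cond}), each node at
a level $n\ge m$ thus has a single incoming arc, which comes from level $n-1$.
No level $L\ge m-1$ is skipped, and the least constants are non-increasing on
this entire range.

Neither the condition on skipping arcs nor the constant $K$ can be improved.

\begin{lem}\label{lem:sharp}
Let $\chi=\R$ and $d=1$.
\begin{itemize}
\item[(i)] If an arc of a DAG skips level $L$, then the arcs can be given
linear maps such that $s_n\le1$ for all $n$ and $\lambda(L)<C(L)$.
\item[(ii)] For any non-negative numbers $s_1,s_2,\dots$ satisfying
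(\ref{cond}), there is a network with these level sums and with
$\sup_n\lambda(n)=K$.
\end{itemize}
\end{lem}

\begin{proof}
The two constructions are given in Appendix~\ref{app}.
\end{proof}

Finally, (\ref{descent}) does not depend on (\ref{cond}). For every general
DNN, the descent gives
\begin{align*}
\lambda(L)\le\prod_{n=1}^{L}\max\{1,s_n\}
\le\exp\Big(\sum_{n=1}^{L}\max\{0,s_n-1\}\Big).
\end{align*}
Stability therefore holds under the weaker condition
$\sum_n\max\{0,s_n-1\}<\infty$.

\section{Conclusions}\label{sec:con}

Once two inputs are fixed, the perturbation at each level of a general DNN is
controlled by that at one earlier level. The stability theorem of Hwang and
Tung thereby reduces to the product bound for a chain, with no need for
partitions, recursively defined constants, or gluing. The resulting constant is
the best possible in terms of the level sums, and the same descent identifies
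skipping arcs as the only obstruction to monotonicity of the least Lipschitz
constants at deep levels. Piecewise linearity enters the stability argument
only through Lemma~\ref{lem:arc}, so the proof applies equally to any Lipschitz
maps on the arcs.

\appendix

\section{Proof of Lemma~\ref{lem:sharp}}\label{app}

\begin{proof}
In both constructions, every arc carries a linear map with scalar output.

(i) Let $b\to a$ skip level $L$. Take a path from $I$ to $b$ and append this
arc. Levels increase strictly along the path, so it enters each level at most
once and never enters level $L$. Let its first arc copy the input $x$, and let
each later arc copy the coordinate delivered by the preceding arc. These maps
have norm one. Give all other arcs weight zero. Then $s_n\le1$ for all $n$ and
$\cN_L=0$, whereas $x$ is a coordinate of $\cN_{(a)}(x)$. Hence $\lambda(L)=0$
and $C(L)\ge\lambda(l(a))\ge1$.

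(ii) Start with a chain $I=v_0\to v_1\to v_2\to\cdots$ of arcs of weight zero.
For $n\ge1$, let $k(n)$ be the largest $k\in\{1,\dots,n-1\}$ with $s_k>1$, and
let $k(n)=0$ if there is none. Insert the arc $v_{k(n)}\to v_n$ if it is not
already present, and call the coordinate that it delivers the \emph{signal} at
$v_n$. The signal at $v_0$ is $x$. Let this arc multiply the signal at
$v_{k(n)}$ by $s_n$.

Then $l(v_n)=n$, the level sums are the prescribed ones, and every coordinate
other than a signal is zero. By induction, the signal at $v_n$ equals
$s_n\,x\prod_{k=1}^{n-1}\max\{1,s_k\}$. If $n$ is the last level with $s_n>1$,
this gives $\lambda(n)=K$. If there is no such level, then $\lambda(0)=1=K$.
The reverse inequality $\sup_n\lambda(n)\le K$ is Theorem~\ref{thm:main}(i).
\end{proof}

\end{document}
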